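# Lower Bounds for Compiling Self-Overlapping Durative Actions into PDDL+

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal numeric planning was recently compiled into discrete PDDL+ with constant-factor growth in plan length, assuming that no action overlaps itself. We prove lower bounds on the cost of dropping this assumption, counting events as well as actions.

We first consider PDDL+ encodings whose runs list the start times of a plan chronologically. For a fixed problem with two actions and one counter, representing the $2n$-action plans on a time grid of step $1/N$ costs $\Theta(n\log N)$, for large $n$ and $N>n^2$. This holds in discrete time with linear effects, constant rates and polynomially long runs. It also holds in real time with nonlinear conditions and effects, provided the rates have no feedback. With only clocks and counters, the discrete cost is exponential in $n$. No encoding of any kind considered here captures all real-valued schedules.

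We then allow nonlinear effects that read the duration of their action. In this case, even a domain-level compilation that preserves only solvability costs $\Omega(n\log n)$, if its target is real-time PDDL+ without feedback.

## Introduction

A temporal planner must decide which actions to execute and when to execute them. PDDL 2.1 (Fox and Long 2003) models this with durative actions. PDDL+ (Fox and Long 2006) uses instantaneous actions, processes and events instead, and a durative action is commonly regarded as shorthand for a combination of the three.

Micheli, Scala, and Valentini (2026), henceforth MSV, turn this view into a polynomial compilation into discrete PDDL+. It keeps timestamps, adds only Boolean flags, clocks and counters, and at most doubles the plan length. Each durative action receives one clock, so two instances of an action may not overlap. A continuous-time version is left as future work.

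We ask how much of this survives under self-overlap. In propositional planning, self-overlap raises the complexity of plan existence (Rintanen 2007; Gigante et al. 2022). That gives no obstruction here, because numeric planning is already undecidable (Helmert 2002). Plan length alone is also too weak a measure, because events can run a register machine without adding an action (Fox and Long 2006). Our measure of cost therefore includes events.

Table 1 gives our results for *encodings*: PDDL+ problems from whose runs a schedule is read in chronological order, as in MSV. The lower bounds in its first four rows hold even if timestamps may be perturbed by less than half a grid step.

| Time | Compiled problem | Plans represented | Cost |
|---|---|---|---|
| Discrete | clocks and counters | on the grid | $N^{\Omega(n)}$ |
| Discrete | constant rates, linear effects | on the grid | $\Theta(n\log N)$ |
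| Rational | constant rates, linear conditions and effects | on the grid | $\Theta(n\log N)$ |
| Real | polynomial rates without feedback | on the grid | $\Theta(n\log N)$ |
| Real | unrestricted | all | impossible |

*Table 1: Worst-case cost of $2n$-action plans for one fixed problem. The grid has step $1/N$, with $n$ large and $N>n^2$. Discrete runs use quantum $1/N$ and last at most polynomially long in $N$.*

Our last result does not assume that schedules are preserved. It follows the framework of Nebel (2000), where the domain is compiled independently of the initial state. Overlapping instances end in sorted order, and effects that read the duration can exploit this free sorting. This yields an $\Omega(n\log n)$ bound for real-time targets without feedback.

The closest earlier lower bound is due to Pradhan and McMillan (2026), in a line going back to Alur and Dill (1994). They show that linear hybrid automata cannot express a latency bound for an unbounded queue over real time. Lemma 1 is their splicing argument. Theorem 4 follows their dimension argument, using o-minimality to reach nonlinear dynamics. Their theorem is qualitative and uses real timestamps. With the rational timestamps of PDDL, exact encodings exist (Theorem 1), so the question becomes their cost. Our counting methods come from Fischer, Meyer, and Rosenberg (1968), Ben-Or (1983), and Goldberg and Jerrum (1995).

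## Background

Expressions are built from numeric fluents and rational constants with $+,-,\times,\div$. Conditions are Boolean combinations of Boolean fluents and comparisons. Division by zero makes a comparison false and an effect inapplicable.

**Definition 1.** A **temporal planning problem** has Boolean and numeric fluents, an initial state, a goal $G$, and instantaneous and durative actions. An instantaneous action $h$ has a precondition $\mathit{pre}_h$ and a set $\mathit{eff}_h$ of assignments and increments. A durative action $a$ has rational duration bounds $0<l_a\le u_a$, an invariant $\gamma_a$, and instantaneous *snap actions* $a_\vdash$ and $a_\dashv$.

A plan is a finite multiset of triples $(t,a,d)$ respecting the duration bounds. A durative triple places $a_\vdash$ at time $t\ge0$ and $a_\dashv$ at time $t+d$. An *instant* is a time at which something is placed. Two occurrences *interfere* if one writes a fluent that the other reads, or assigns a fluent that the other writes. An increment reads only its right-hand side. The plan is valid if:

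1. no two occurrences at the same instant interfere;
2. each precondition holds just before its instant, at which all effects are then applied;
3. for each durative $(t,a,d)$, the invariant $\gamma_a$ holds just before every instant in $(t,t+d]$;
4. the final state satisfies $G$.

This follows MSV, without their ban on self-overlap. Simultaneous occurrences of the same snap action count separately.

**Definition 2.** A **PDDL+ problem** has Boolean fluents, $k$ numeric fluents, a rational initial state, a goal, instantaneous actions, events and processes. A process is active when its precondition holds, and it then contributes rates of change to numeric fluents.

A *run* is a finite sequence of steps from the initial state. A *jump* applies an applicable event, or an applicable action if no event is applicable. The remaining steps let time pass.

- In **discrete time** with quantum $\delta$, a *tick* is possible when no event is applicable. It adds $\delta$ times the sum of the active rates to each fluent. A run is *accepting* if it ends with a tick into a goal state. Its *cost* is its number of jumps, so ticks are free.
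- In **real time**, a *flow* of length $d>0$ follows the differential equation of a set $P'$ of processes, with all rates defined on $[0,d]$. The active processes must be exactly $P'$ on $(0,d)$, and no event may be applicable on $[0,d)$. A run is *accepting* if it ends in a goal state. Its *cost* is its number of jumps and flows.

A PDDL+ problem is **linear** if its rates are constant and its conditions and effects are affine. It is **algebraic** if its numeric fluents can be ordered so that each rate of a fluent is a polynomial in earlier fluents. This is the meaning of "without feedback", and it places no restriction on conditions or effects.

A numeric effect is **simple** if it has the form $x:=c$, $x\mathrel{+}=c$ or $x:=\pm y+c$, with $c$ constant. A jump is simple if all its numeric effects are. MSV add only constant rates and simple effects.

**Definition 3.** An **encoding** of a temporal problem $\Pi$ is a PDDL+ problem with a designated numeric fluent $\mathit{now}$, in which some actions and events are marked with actions of $\Pi$. The **trace** of a run lists the mark and the current value of $\mathit{now}$ for each marked jump. A **schedule** of a plan lists its actions with their start times, in chronological order. The encoding is **sound** if the trace of every accepting run is a schedule of a valid plan.

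The output of MSV becomes an encoding once a clock $\mathit{now}$ is added. In general, $\mathit{now}$ need not equal PDDL+ time: an encoding may pause it or compute it.

We use four published facts.

- **(F1)** Let $P$ have degree at most $D\ge2$, and let $z\in\mathbb R^\ell$. Then $\exists y\in\mathbb R^m\,P(z,y)=0$ is equivalent to a Boolean combination of sign conditions on $D^{O(\ell m)}$ polynomials in $z$, each of degree $D^{O(m)}$ (Renegar 1992).
- **(F2)** Any $M\ge k$ polynomials of degree at most $D\ge 1$ on $\mathbb R^k$ realize at most $(8eDM/k)^k$ sign vectors in $\{-,0,+\}^M$ (Warren 1968; Goldberg and Jerrum 1995).
- **(F3)** The real zero set of a polynomial of degree at most $D\ge1$ in $m$ variables has at most $D(2D-1)^{m-1}$ connected components (Milnor 1964).
- **(F4)** Let $\mathbb R_{\rm an}$ be the ordered real field with all restrictions of analytic functions to compact boxes in their domains. This structure is o-minimal. In particular, if $k<n$, a function definable in it from a subset of $\mathbb R^k$ to $\mathbb R^n$ has an image of measure zero (van den Dries 1986, 1998).

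## Compile Self-Overlapping Actions into PDDL+

We first give the compilation that will match our lower bounds. Intuitively, every start of an action writes a *ticket* to a log. A ticket is a pair $(p,q)$ in binary, where $p/q$ is the current time. Every end writes a ticket of admissible age to a second log. The goal requires the two logs to be equal, as in standard reductions from Post's correspondence problem.

Let $H$ contain the instantaneous and snap actions of $\Pi$. The compiled problem $\Pi^{\rm tk}$ keeps the fluents of $\Pi$ and adds:

- numeric fluents $\mathit{now}$ and $\mathit{last}$;
- a counter $\mathit{cnt}_a$ for each durative action $a$;
- numeric fluents $r_h,q_h,w_h$ for each snap action $h$;
- a Boolean fluent $\mathit{done}_h$ for each $h\in H$.

All new fluents start at zero or false. There are no events, and a single process increases $\mathit{now}$ at rate 1.

The action $\mathit{next}$ opens a new instant. Its precondition is
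$$\mathit{now}>\mathit{last}\ \wedge\ \bigwedge_h q_h=0\ \wedge\ \bigwedge_a(\mathit{cnt}_a=0\vee\gamma_a).$$
It sets $\mathit{last}:=\mathit{now}$ and makes every $\mathit{done}_h$ false.

For each snap action $h$ and each $\alpha,\beta\in\{0,1\}$, the action $\mathit{bit}_{h,\alpha,\beta}$ has no precondition and has the effects
$$q_h:=2q_h+\alpha,\qquad r_h:=2r_h+\alpha\cdot\mathit{last}-\beta,\qquad w_h:=6w_h+1+\alpha+2\beta.$$

For each $h\in H$, the action $\bar h$ has the effects $\mathit{eff}_h\cup\{\mathit{done}_h:=\top\}$ and the precondition
$$\mathit{pre}_h\ \wedge\ \mathit{now}=\mathit{last}\ \wedge\bigwedge_{h'\text{ interferes with }h}\neg\mathit{done}_{h'}.$$
If $h$ is a snap action of $a$, then $\bar h$ also requires $q_h>0$, resets $r_h$ and $q_h$ to zero, and sets $w_h:=6w_h+5$. In addition:

- a start requires $r_h=0$ and increments $\mathit{cnt}_a$;
- an end requires $l_aq_h\le r_h\le u_aq_h$ and decrements $\mathit{cnt}_a$.

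The goal is $G\wedge\bigwedge_a w_{a_\vdash}=w_{a_\dashv}$. We mark the copies of instantaneous actions and of starts. The construction is polynomial, and $\Pi^{\rm tk}$ is linear if $\Pi$ has affine conditions and effects.

**A note on invariants.** We test invariants only between instants. The compilation of MSV, as printed, tests them after every action. It therefore loses the plan in which two actions start together and each start establishes the other's invariant. This issue is separate from self-overlap, and we do not use their completeness theorem.

## Theoretical Properties

We first prove the upper bound, then the lower bounds for encodings, and finally the bound that assumes only preservation of solvability.

**Theorem 1 (Soundness and completeness).** *The encoding $\Pi^{\rm tk}$ is sound in real time and for every quantum. Consider a valid plan with $n\ge1$ actions, makespan $M$, and all instants in $\frac1N\mathbb Z$. Each of its schedules is the trace of an accepting run of cost $O(n\log(N(M+2)))$ and duration at most $M+1/N$. This holds both in real time and with $\delta=1/N$.*

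*Proof.* Fix a snap action $h$. Let $q$ and $p$ be the numbers whose binary digits are the $\alpha$'s and $\beta$'s of its bit actions since the last $\bar h$, or since the beginning. By induction,
$$q_h=q,\qquad r_h=q\cdot\mathit{last}-p.$$
The action $\mathit{next}$ preserves these equalities because it requires $q=0$. Hence a start with ticket $(p,q)$ occurs at time $p/q$, and an end with this ticket occurs in $[p/q+l_a,\ p/q+u_a]$.

In base 6, the number $w_h$ spells the tickets with the digits 1 to 4 and terminates each with a 5. So in an accepting run, $a$ has as many starts as ends, and its $i$-th start and $i$-th end have the same ticket. Pairing them gives a plan that respects the duration bounds.

At each instant $\tau>0$, the action $\mathit{next}$ occurs exactly once, before all actions $\bar h$. It cannot occur at time 0. The flags therefore exclude interference, so sequential execution agrees with condition 2. When $\mathit{next}$ occurs at $\tau$, the counter $\mathit{cnt}_a$ equals the number of instances with $t<\tau\le t+d$. This gives condition 3, and the goal gives condition 4.

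Conversely, take a valid plan. Sort the start times $\tau_i$ and the end times $\varepsilon_i$ of $a$ separately. At least $i$ instances end by $\varepsilon_i$, so $\tau_i\le\varepsilon_i-l_a$. At least $i$ instances start by $\tau_i$, so $\varepsilon_i\le\tau_i+u_a$. We can thus give the $i$-th start and the $i$-th end the same ticket $(N\tau_i,N)$.

At each instant, apply $\mathit{next}$ if the time is positive. Then apply each $\bar h$, preceded by its ticket if it has one. In discrete time, finish with a tick. This run is accepting, and each ticket takes $O(\log(N(M+2)))$ actions. ∎

### Hard problems

Let $C_n=\{s\in\mathbb R^n:0<s_1<\dots<s_n<1\}$. We compare vectors coordinatewise.

**Definition 4.** A **pipeline of depth $n$** consists of actions $a_1,\dots,a_n,b_1,\dots,b_n$ of fixed duration 1, not necessarily distinct, with the following property. For $s,t\in C_n$, the plan $\pi(s,t)$ that starts each $a_i$ at $s_i$ and each $b_i$ at $1+t_i$ is valid if and only if $s\le t$.

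We identify $\pi(s,t)$ with its schedule. The following problems have one numeric fluent $x$, no preconditions, a trivial goal, and all durations equal to 1.

- $\Pi^{\rm pc}$ has $x=0$ initially. The action *produce* increments $x$ at its end. The action *consume* decrements $x$ at its start and has the invariant $x\ge0$. Take every $a_i$ to be *produce* and every $b_i$ to be *consume*.
- $\Pi_n^{\rm cap}$ has $x=n$ initially. Its only action, *use*, decrements $x$ at its start, increments $x$ at its end, and has the invariant $x\ge0$. Take every $a_i$ and $b_i$ to be *use*.
- $\Pi_n^{\rm copy}$ is the same problem with $n+1$ copies $\mathit{use}_0,\dots,\mathit{use}_n$ of the action. Take $a_i=\mathit{use}_i$ and $b_i=\mathit{use}_{i-1}$.

In each case nothing interferes, and $x\ge0$ up to time 1. Afterwards $x$ can decrease only at the instants $1+t_i$. Just after such an instant,
$$x=|\{j:s_j\le t_i\}|-i,$$
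and the invariant of $b_i$ applies to this value. The value is nonnegative exactly when $s_i\le t_i$.

All three are therefore pipelines of depth $n$, and the single problem $\Pi^{\rm pc}$ has pipelines of every depth. In $\Pi_n^{\rm copy}$ the valid plans $\pi(s,t)$ have no self-overlap, because $s_{i-1}<s_i\le t_i$.

The *cut state* of a run with trace $\pi(s,t)$ is the state just after its $n$-th marked jump.

**Lemma 1 (Splicing).** *In a sound encoding, let an accepting run have trace $\pi(s,t)$. Suppose another run has trace $(a_1,r_1),\dots,(a_n,r_n)$, with $r\in C_n$, and ends in the cut state of the first. Then $r\le t$.*

*Proof.* The available steps depend only on the current state. So we can extend the second run by the part of the first that follows the cut. The result is accepting and has trace $\pi(r,t)$. Since the durations are fixed, soundness implies that $\pi(r,t)$ is valid. ∎

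For $N>n$, let $S_{n,N}=C_n\cap\frac1N\mathbb Z^n$. This set has $\binom{N-1}{n}$ elements.

**Definition 5.** An **$(n,N)$-cover** assigns to each $s\in S_{n,N}$ an accepting run $\rho_s$ with a trace $\pi(s',t')$ such that $|s_i'-s_i|<\frac1{2N}$ and $|t_i'-s_i|<\frac1{2N}$ for all $i$.

Any encoding that represents all valid plans on the grid has a cover, with $s'=t'=s$.

### Discrete time

**Theorem 2 (Discrete time).** *Let $\bar\Pi$ be an encoding with $k$ numeric fluents, constant rates, affine effects and arbitrary conditions. There is a constant $c$, depending only on $\bar\Pi$, with the following property. Suppose the source problem has a pipeline of depth $n$, and that for $\delta=1/N$ the encoding is sound and has an $(n,N)$-cover. If each run of the cover has duration at most $T$ and at most $L$ jumps, of which at most $g$ are not simple, then*
$$\binom{N-1}{n}\le\bigl(c^{\,g+1}N(1+L+T)\bigr)^k.$$

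*Proof.* Suppose $\rho_r$ and $\rho_s$ have the same cut state. Lemma 1 gives $r_i-\frac1{2N}<s_i+\frac1{2N}$ for every $i$. Both vectors lie on the grid, so $r\le s$, and by symmetry $r=s$. It thus suffices to count cut states.

Write each numeric effect as $x:=\sum_y\alpha_yy+\beta$. Let $Q$ be a common denominator of all these coefficients, the rates and the initial values. Let $B\ge1$ bound each sum $\sum_y|\alpha_y|+|\beta|$, the absolute initial values, and the sum of all absolute rates.

A tick adds multiples of $1/(NQ)$, and a simple jump introduces no denominator other than $Q$. Any other jump multiplies the common denominator by at most $Q$. Hence all values are multiples of $1/(NQ^{g+1})$.

Let $\mu$ be the maximum of 1 and the absolute values of the numeric fluents. Initially $\mu\le B$. A tick adds at most $B\delta$ to $\mu$, a simple jump adds at most $B$, and any other jump multiplies $\mu$ by at most $B$. Hence $\mu\le B^{g+1}(1+L+T)$ throughout.

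Each numeric fluent therefore has at most $3N(QB)^{g+1}(1+L+T)$ possible values. If there are $f$ Boolean fluents, take $c=3\cdot2^fQB$. ∎

**Why the rates must be constant.** Theorem 2 fails without this hypothesis. For $\Pi^{\rm pc}$, replace the tickets by two fluents $y$ and $y'$, both initially 1. Let $y$ grow at rate $y$, and let $y'$ grow at rate $y'$ once $\mathit{now}\ge1$. A start of $a$ adds $y$ to a fluent $W_a$, initially 0. An end requires $\mathit{now}\ge1$ and subtracts $y'$. Allow each snap action once per instant, and require $W_a=0$ in the goal.

Then $W_a$ is a polynomial in $1+1/N$ with coefficients in $\{-1,0,1\}$. By the rational root theorem, it vanishes exactly when the end times are the start times shifted by 1. This sound encoding has covers of cost $O(n)$.

### Continuous time

In continuous time we cannot count states, since one flow can reach infinitely many. We describe the geometry of the runs instead. For convenience, we treat the goal test as a final step that changes nothing.

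A *step type* fixes a label (an action, an event, "flow" or "goal") and the Boolean states before and after the step. It also fixes a relation between the two numeric states and the length of the step. The type of a run is a sequence of step types.

**Lemma 2 (Types).** *The real-time steps of a PDDL+ problem are exactly the instances of countably many step types, each definable in $\mathbb R_{\rm an}$. If the problem is algebraic, finitely many types suffice, each a conjunction of polynomial equations and strict inequalities. If it is linear, these constraints are affine with rational coefficients.*

*Proof.* Jumps and the goal test are semialgebraic. For flows, fix the Boolean state and the set $P'$. The vector field is analytic on the open set where it is defined. Its solution map $\Phi(z,\tau)$ is therefore analytic on an open domain.

If a flow of length $d$ starts at $z$, this domain contains the compact set $\{z\}\times[0,d]$. It then contains a box $Z\times[0,d_0]$ with rational corners, where $z\in Z$ and $d\le d_0$. There are countably many such boxes, and $\Phi$ is definable on each. The requirements on processes and events are first-order statements about $\Phi$, so they are definable too.

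In an algebraic problem, integrating the fluents in order shows that $\Phi$ is polynomial, and no boxes are needed. Eliminate quantifiers and take one type for each disjunct of a disjunctive normal form. In a linear problem, $\Phi(z,\tau)=z+\tau v$ for a rational vector $v$, and Fourier–Motzkin elimination suffices. ∎

We can replace each inequality $p>0$ by $pu^2=1$, with a new variable $u$, and then sum the squares of all equations. This gives the following consequence.

> **(∗)** For a fixed algebraic problem and $L\ge1$, runs of cost at most $L$ have $2^{O(L)}$ types. The runs of each type form a projection of the zero set of one polynomial of degree $O(1)$ in $O(L)$ variables.

The next lemma transfers our real-time bounds for linear problems to rational timestamps.

**Lemma 3 (Rational timestamps).** *If a linear problem has an accepting run, it has one with rational flow lengths. If a linear encoding is sound for runs with rational flow lengths, it is sound in real time.*

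*Proof.* A nonempty Boolean combination of rational affine constraints contains a rational point. Together with Lemma 2, this proves the first claim.

For a fixed list of actions, the validity of a plan depends only on the duration bounds and on the order of the occurrences, ties included. After eliminating the durations, the valid schedules form a Boolean combination of rational affine constraints. So do the accepting runs of a given type whose trace is not a valid schedule. If such a run exists, a rational one does. ∎

**Theorem 3 (Continuous time).** *Let $\bar\Pi$ be an algebraic encoding with $k$ numeric fluents that is sound in real time. There is a constant $c$, depending only on $\bar\Pi$, with the following property. If the source problem has a pipeline of depth $n$, and $\bar\Pi$ has an $(n,N)$-cover by runs of cost at most $L$, then*
$$\binom{N-1}{n}\le c^LN^k.$$

*Proof.* Note that $n\le L$. Group the runs of the cover by the type $\sigma$ of their prefix up to the cut. By (∗) there are $2^{O(L)}$ groups. We bound the size of one group.

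For $i\le n$, $z\in\mathbb R^k$ and $\theta\in\mathbb R$, let $E_i(z,\theta)$ be the following statement:

> Some run of type $\sigma$ ends in the numeric state $z$ and has trace $(a_1,r_1),\dots,(a_n,r_n)$, where $r\in C_n$ and $r_i>\theta$.

Let $\rho_s$ belong to the group, with trace $\pi(s',t')$ and numeric cut state $z$. Put $\theta_j=(j-\frac12)/N$ for $1\le j\le N$. We claim that
$$E_i(z,\theta_j)\iff j/N\le s_i.\tag{1}$$

If $j/N\le s_i$, the prefix of $\rho_s$ is a witness, because $s_i'>s_i-\frac1{2N}\ge\theta_j$.

Conversely, any witness ends in the cut state of $\rho_s$, since $\sigma$ fixes the Boolean part. Lemma 1 then gives
$$\theta_j<r_i\le t_i'<s_i+\tfrac1{2N}.$$
Thus $j/N<s_i+1/N$, and so $j/N\le s_i$. This proves (1).

By (∗), each $E_i$ is a single equation of bounded degree with $O(L)$ existential variables and $k+1$ free variables. The $O(n)$ extra inequalities on $r$ are absorbed in the same way. By (F1), the truth of $E_i$ is determined by the signs of $2^{O(L)}$ polynomials of degree $2^{O(L)}$.

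Substitute every $\theta_j$ into these polynomials, for every $i$. This gives $nN2^{O(L)}$ polynomials in $z$ alone. By (1), their signs at the cut state determine $s$. By (F2), the group has at most
$$\bigl(nN2^{O(L)}\bigr)^k=N^k2^{O(L)}$$
members. Summing over the groups proves the theorem. ∎

**Corollary 1 (The cost of self-overlap).** *Fix a constant $b\ge1$ and an encoding of $\Pi^{\rm pc}$ as in Theorem 2 or Theorem 3. Consider an $(n,N)$-cover by runs of cost at most $L$, with $n$ sufficiently large and $N>n^2$. In discrete time, assume $T\le N^b$.*

1. *We have $L=\Omega(n\log N)$. The compilation of Theorem 1 attains this bound.*
2. *In discrete time, if $L\le N^b$, then some run has $\Omega(n\log N)$ jumps that are not simple.*
3. *In discrete time, if all effects are simple, then $L=N^{\Omega(n)}$. Even on the coarser grid $N=2n+1$, we have $L=2^{\Omega(n)}$.*

*Proof.* We have $\binom{N-1}{n}\ge((N-1)/n)^n$. This is at least $(N-1)^{n/2}$ when $N>n^2$, and at least $2^n$ when $N=2n+1$. For $N>n^2$, Theorems 2 and 3 give, respectively,
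$$(g+1)\log c+\log(1+L+T)\ge\frac n{2k}\log(N-1)-\log N,$$
$$L\log c\ge\frac n2\log(N-1)-k\log N.$$
For item 1 in discrete time, use $g\le L$ and $\log(1+L+T)=O(L+\log N)$. For item 2, use $\log(1+L+T)=O(\log N)$. For item 3, set $g=0$. When $N=2n+1$, Theorem 2 then gives $1+L+T\ge2^{n/k}/(cN)$.

The plans $\pi(s,s)$ have makespan below 3, so Theorem 1 gives a linear encoding with covers of cost $O(n\log N)$. ∎

Item 2 shows that firing a simple event at every tick, as the locks of MSV do, cannot replace the nonsimple arithmetic. If we ask for all real-valued schedules, no finite cost is enough, even with feedback.

**Theorem 4 (Real-valued schedules).** *Suppose $\Pi$ has a pipeline of depth $n$. Let $\bar\Pi$ be any encoding with $k<n$ numeric fluents that is sound in real time. Then the set of $s\in C_n$ for which $\pi(s,s)$ is the trace of an accepting run has measure zero.*

*Proof.* Fix a type $\sigma$ of accepting runs. Let $D_\sigma$ contain the pairs $(z,s)\in\mathbb R^k\times C_n$ such that some run of type $\sigma$ has trace $\pi(s,s)$ and numeric cut state $z$. By Lemma 2, this set is definable in $\mathbb R_{\rm an}$.

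If $(z,s)$ and $(z,r)$ both belong to $D_\sigma$, Lemma 1 gives $r\le s$ and $s\le r$. So $D_\sigma$ is the graph of a function from a subset of $\mathbb R^k$ to $\mathbb R^n$. Its image has measure zero by (F4), and there are only countably many types. ∎

Call an encoding *exact* if its accepting real-time traces are precisely the schedules of valid plans with real timestamps.

**Corollary 2 (Number of fluents).** *The problem $\Pi^{\rm pc}$ has no exact encoding. Exact encodings of $\Pi_n^{\rm cap}$ and $\Pi_n^{\rm copy}$ need at least $n$ numeric fluents. For $\Pi_n^{\rm copy}$, this also holds when self-overlap is forbidden.*

For $\Pi_n^{\rm cap}$, the bound is exponential in the size of the problem. For $\Pi_n^{\rm copy}$, it says that one clock per durative action is essentially necessary.

A similar bound holds in the discrete regime of MSV. Suppose an encoding of $\Pi_n^{\rm copy}$ satisfies Theorem 2 for all large $N$, with $g=0$, $T=O(1)$ and $L=O(N)$. Then $N^n=O(N^{2k})$, so $k\ge n/2$.

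### Compilations that preserve only solvability

PDDL 2.1 lets an effect read the duration $d$ of its own action instance through `?duration`. MSV leave this feature out of their formalization, and we allow it in this subsection only. We no longer assume any correspondence between plans and runs.

For $v\in\mathbb Q$, the problem $\Pi(v)$ has a numeric fluent $\mathit{target}$, initially $v$. It also has numeric fluents $B$, $j$, $\mathit{acc}$ and $\mathit{err}$, initially 0, and a Boolean fluent $\mathit{frozen}$, initially false. Its goal is $\mathit{acc}=\mathit{target}\wedge\mathit{err}=0$. There are three actions.

- The instantaneous action *grow* requires $\neg\mathit{frozen}$ and increments $B$.
- The instantaneous action *count* increments $j$.
- The durative action *digit* has duration $d\in[1,2]$. Its start sets $\mathit{frozen}:=\top$ and $\mathit{acc}:=B\cdot\mathit{acc}+B(d-1)$. Its end adds $(B(d-1)-j)^2$ to $\mathit{err}$.

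Intuitively, each instance of *digit* carries one base-$B$ digit in its duration. The instances start in order of position and end in order of value, as in the folklore "sleep sort". A single sweep of $j$ then checks that all the digits are integers.

**Theorem 5 (Solvability).** *Let $\bar\Pi(v)$ be algebraic PDDL+ problems that differ only in the initial value $v$ of one fluent. Suppose that, for every rational $v$, the problem $\bar\Pi(v)$ has an accepting real-time run if and only if $\Pi(v)$ is solvable. Then for every $m\ge2$ there is an integer $v$ such that:*

- *$\Pi(v)$ has a plan with fewer than $3m$ actions;*
- *every accepting run of $\bar\Pi(v)$ has cost $\Omega(m\log m)$.*

*If the problems $\bar\Pi(v)$ are linear, the same holds for rational timestamps.*

*Proof.* We first show that $\Pi(v)$ is solvable only if $v\in\mathbb N$. The fluents $B$ and $j$ are always natural numbers, and $B$ is constant from the first start of *digit* onwards. The fluent $\mathit{err}$ is a sum of squares. The goal therefore forces $B(d-1)\in\mathbb N$ for every instance, and hence $\mathit{acc}\in\mathbb N$.

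Now let $0\le v<m^m$ be an integer with base-$m$ digits $v_1,\dots,v_m$, most significant first. Consider the following plan.

1. Apply *grow* at the times $0,\dots,m-1$.
2. For $1\le i\le m$, start *digit* at time $m+\frac i{2m^2}$ with duration $1+\frac{v_i}m$.
3. For $1\le r<m$, apply *count* at time $m+1+\frac rm$.

All occurrences have distinct times, and the starts leave $\mathit{acc}=v$. The $i$-th instance ends strictly between $m+1+\frac{v_i}m$ and $m+1+\frac{v_i+1}m$, when $j=v_i$. So $\mathit{err}$ stays zero, and this plan of $3m-1$ actions is valid.

Suppose each of these $m^m$ integers has an accepting run of cost at most $L$, where $L\ge1$. For a type $\sigma$ of such runs, let $A_\sigma$ be the set of real initial values $v$ that admit an accepting run of type $\sigma$. Apply (∗) with $v$ as an additional variable. Projection does not increase the number of connected components, so by (F3) the set $A_\sigma$ has $2^{O(L)}$ of them.

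No component contains two integers. Otherwise it would contain a rational non-integer $v$, for which $\bar\Pi(v)$ is solvable and $\Pi(v)$ is not. There are $2^{O(L)}$ types, so $m^m\le2^{O(L)}$, and $L=\Omega(m\log m)$.

For linear problems, Lemma 3 shows that rational and real solvability coincide. ∎

The bound is tight for this family: two actions that append a binary digit reach every $v<m^m$ in $O(m\log m)$ steps. It does not extend to discrete time with free ticks, where a clock with $\delta=1$ already tests integrality.

## Conclusion

The ban on self-overlap is essential to compilations in the style of MSV. Without it, a discrete encoding built from clocks and counters needs exponentially many jumps or exponentially long runs. With constant rates and linear effects, a logarithmic overhead per action is sufficient, and it is necessary for polynomially long runs. In real time, nonlinear conditions and effects do not remove this overhead when the rates have no feedback.

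Theorems 2 to 4 concern encodings of schedules. Theorem 5 assumes only that solvability is preserved, but it uses nonlinear, duration-dependent effects and a continuous-time target. We do not claim such a bound for the smaller source language of MSV. It remains open whether Theorem 5 can be strengthened to a polynomial gap for other domains.

## References

Alur, R.; and Dill, D. L. 1994. A theory of timed automata. *Theoretical Computer Science* 126.

Ben-Or, M. 1983. Lower bounds for algebraic computation trees. In *STOC*.

Fischer, P. C.; Meyer, A. R.; and Rosenberg, A. L. 1968. Counter machines and counter languages. *Mathematical Systems Theory* 2.

Fox, M.; and Long, D. 2003. PDDL2.1: An extension to PDDL for expressing temporal planning domains. *JAIR* 20.

Fox, M.; and Long, D. 2006. Modelling mixed discrete-continuous domains for planning. *JAIR* 27.

Gigante, N.; Micheli, A.; Montanari, A.; and Scala, E. 2022. Decidability and complexity of action-based temporal planning over dense time. *Artificial Intelligence* 307.

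Goldberg, P. W.; and Jerrum, M. R. 1995. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* 18.

Helmert, M. 2002. Decidability and undecidability results for planning with numerical state variables. In *AIPS*.

Micheli, A.; Scala, E.; and Valentini, A. 2026. Compiling temporal numeric planning into discrete PDDL+. In *ICAPS*. Extended version: arXiv:2603.12188.

Milnor, J. 1964. On the Betti numbers of real varieties. *Proceedings of the AMS* 15.

Nebel, B. 2000. On the compilability and expressive power of propositional planning formalisms. *JAIR* 12.

Pradhan, A.; and McMillan, K. L. 2026. On the inexpressibility of maximum latency in TPTL and LHA. arXiv:2612.08143.

Renegar, J. 1992. On the computational complexity and geometry of the first-order theory of the reals, Parts I–III. *Journal of Symbolic Computation* 13.

Rintanen, J. 2007. Complexity of concurrent temporal planning. In *ICAPS*.

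van den Dries, L. 1986. A generalization of the Tarski–Seidenberg theorem, and some nondefinability results. *Bulletin of the AMS* 15.

van den Dries, L. 1998. *Tame Topology and O-minimal Structures*. Cambridge University Press.

Warren, H. E. 1968. Lower bounds for approximation by nonlinear manifolds. *Transactions of the AMS* 133.
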